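# Near-Optimality of Expected Profit Loss Sampling: A Short Proof Without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that learns a targeting policy from an experiment must decide whom to enroll. Chen, Ascarza, and Netzer (2025) propose enrolling the customers with the largest *expected profit loss (EPL)*. Their main theorem states that, after a large initial sample, this rule earns at least $1-1/e$ of the profit of the best sample. Their proof establishes submodularity, compares marginal gains through local expansions, and invokes the Nemhauser–Wolsey–Fisher theorem.

We prove the theorem with one calculation, from a subset of the original assumptions. The constant improves to $1$, and the initial sample need not be large. A second short proof covers estimators whose precision depends on who is sampled. We also make explicit a necessary sign condition that the original proof uses without stating.

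For managers, both proofs show that the guarantee is shared by every way of extending the initial sample, so a choice among sampling rules requires other evidence.

**Key words:** targeting, sample selection, expected profit loss, approximation guarantee, plug-in policy

## 1. Introduction

Firms commonly estimate conditional average treatment effects (CATEs) from an experiment and then treat the customers whose estimated effect exceeds the cost. An estimation error is costly only if it reverses this decision, which suggests spending the experimental budget where reversals are likely and expensive. Chen, Ascarza, and Netzer (2025), henceforth CAN, turn this idea into EPL sampling. Their Proposition 1 gives the rule a $(1-1/e)$ guarantee.

That constant suggests a theorem about greedy maximization, and CAN argue accordingly. They first show that profit is monotone and submodular in the sample. They then argue, through Lipschitz expansions on shrinking neighborhoods, that the customer with the largest EPL also has the largest marginal value. Finally, they apply Nemhauser et al. (1978). We know of no other proof.

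In this paper, we compute the objective directly. Under CAN's regularity conditions, expected profit is a non-decreasing function of the *number* of customers sampled. Every rule that spends the whole budget is therefore optimal, and the theorem follows.

We make three contributions. First, we prove the theorem under its original conditions, together with the stronger inequality for profit gains that appears in CAN's appendix. Second, we show that a short proof remains available when the composition of the sample is allowed to matter. Third, we show that the stronger inequality is false in that broader setting.

## 2. Problem Formulation

Suppose that a coupon costs \$2 and raises a customer's spending by \$3. The firm loses \$1 if its estimate is too low by at least \$1, and loses nothing otherwise. The sample thus affects expected profit only through the distribution of the estimation error. Moreover, the loss never exceeds the size of that error. These two observations give our two proofs.

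### 2.1. Formal Setup

**Firm's objective.** A future customer has covariates $X$ and potential outcomes $Y(0),Y(1)$, independent of the experiment. Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ be the CATE, let $c(x)$ be the treatment cost, and put $\Delta=\tau-c$. Expected profits are finite, that is, $Y(0)$ and $\Delta(X)$ are integrable. The best policy is $\pi^*(x)=\mathbf 1\{\Delta(x)>0\}$, and it earns $f^*=\mathbb E[Y(0)+\Delta(X)\pi^*(X)]$.

**Firm's inference problem.** An experiment on a subset $S$ of the finite customer base $\mathcal I$ produces an estimate $\hat\tau_S$ and a policy $\hat\pi_S(x)=\mathbf 1\{\hat\tau_S(x)>c(x)\}$. The expected profit and the EPL are

$$
f(S)=\mathbb E\big[Y(0)+\Delta(X)\hat\pi_S(X)\big],
\qquad
\ell_S(x)=|\Delta(x)|\,\Pr\big(\hat\pi_S(x)\ne\pi^*(x)\big).
$$

As in CAN, both quantities average over the sampling distribution of $\hat\tau_S$ for a given set $S$.

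**Firm's sampling problem.** The firm holds an initial sample $\mathcal D$ and can add $k\ge1$ customers. EPL sampling adds them one at a time, always choosing an unsampled customer $i$ who maximizes $\ell_S(X_i)$ for the current sample $S$. Call the added set $S_k^g$. The benchmark $S_k^*$ maximizes $f(\mathcal D\cup A)$ over all $A\subseteq\mathcal I$ with $|A|=k$.

CAN's theorem asserts that, under their regularity conditions and for sufficiently large $\mathcal D$,

$$
f(\mathcal D\cup S_k^g)\ \ge\ \Big(1-\frac1e\Big)f(\mathcal D\cup S_k^*). \tag{1}
$$

Their appendix derives (1) from an inequality for the gains over the initial sample:

$$
f(\mathcal D\cup S_k^g)-f(\mathcal D)\ \ge\ \Big(1-\frac1e\Big)\big(f(\mathcal D\cup S_k^*)-f(\mathcal D)\big). \tag{2}
$$

**The sign of profit.** The passage from (2) to (1) discards the term $f(\mathcal D)/e$, so it uses $f(\mathcal D)\ge0$. Some condition of this kind is necessary. If $f(\mathcal D\cup S_k^*)<0$, then (1) would require EPL sampling to beat the optimum. The regularity conditions do not exclude this case: subtracting a constant from both potential outcomes, and adding it back before estimation, preserves those conditions while lowering $f$ by that constant.

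Section 3 reviews earlier work, Section 4 states the two guarantees, and Section 5 gives the counterexample. Section 6 concludes. Complete proofs appear in Appendices B–D.

## 3. Related Literature

Our arguments touch on three lines of research.

**Experimental design.** The closest work is CAN, to whom the model, the EPL criterion, and the theorem are due. Their appendix already writes the mistargeting probability in terms of the standardized error distribution, as a step toward submodularity. Our first proof rederives this elementary formula and observes that it settles the theorem. Hu et al. (2024) and Shahverdikondori et al. (2026) study sampling across subpopulations under worst-case regret, and obtain allocations that scale with population shares to the power $2/3$. Our counterexample uses a Gaussian segment model like that of Hu et al.

**Greedy selection.** Nemhauser et al. (1978) proved the $(1-1/e)$ bound for monotone submodular functions. Krause and Guestrin (2009) show that the value of information for a decision need not be submodular. Mussmann (2026) points out, for linear regression, that a ratio for the reduction in risk need not give a ratio for the remaining risk. The distinction between (1) and (2) is of a similar kind. Our proofs use none of these results.

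**Plug-in policies.** Bounding the regret of a threshold rule by its estimation error is a classical idea in classification (Devroye et al. 1996, Theorem 2.2). Qian and Murphy (2011) develop such bounds for treatment rules. Our second proof applies this idea to all extensions of an initial sample, and we include its derivation.

## 4. Methodology

We first work under CAN's conditions and then let precision depend on who is sampled.

### 4.1. The Guarantee Under the Original Conditions

CAN's regularity conditions, their Assumption W-1, have four parts:

1. The functions $\tau$ and $c$ are Lipschitz.
2. The standardized estimation error has a symmetric, log-concave density $f_Z$.
3. With $n$ observations in dimension $d$, the estimator uses only those within distance $h_n=O(n^{-\alpha})$ of the query point, where $0<\alpha<1/d$.
4. The variance of $\hat\tau_S(x)$ is $\sigma^2(x)/\gamma_{|S|}(x)$. Here $\gamma_n(x)=nh_n^d$ is non-decreasing and concave in $n$, and $\sigma$ and $\gamma_n$ are continuously differentiable in $x$.

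We keep only the following portions of parts 2 and 4.

**Assumption 1** (Error Distribution and Scale). *For every $x$ and every $S$ with $\mathcal D\subseteq S\subseteq\mathcal I$:*

*(a) the standardized error $(\hat\tau_S(x)-\tau(x))/\sigma_S(x)$ has a distribution function $F_x$ that does not depend on $S$;*

*(b) $\sigma_S(x)=\sigma(x)/\sqrt{\gamma_{|S|}(x)}>0$, where $\gamma_n(x)$ is non-decreasing in $n$.*

Part (a) is how CAN use their second condition. Their monotonicity and submodularity arguments apply the same distribution function $F_Z$ to all samples. We additionally let it vary with $x$.

**Proposition 1** (Optimality of EPL Sampling). *Under Assumption 1, every set $A\subseteq\mathcal I\setminus\mathcal D$ of $k$ customers, and in particular $A=S_k^g$, satisfies*

$$
f(\mathcal D\cup A)=f(\mathcal D\cup S_k^*)\ge f(\mathcal D).
$$

*Hence (2) always holds. Inequality (1) holds if and only if $f(\mathcal D\cup S_k^*)\ge0$, and in particular whenever $f(\mathcal D)\ge0$.*

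The proof is in Appendix B.

Proposition 1 gives CAN's theorem for every budget and every size of the initial sample, under the weakest possible sign condition. It requires no smoothness, locality, symmetry, log-concavity, or concavity of $\gamma_n$.

### 4.2. The Guarantee When Sample Composition Matters

One may regard CAN's variance formula as an idealization, since a local estimator gains most from observations near the query point. We therefore give a second proof that uses neither part of Assumption 1.

To express "sufficiently large," consider a sequence of initial samples $\mathcal D_1,\mathcal D_2,\dots$. The customer base may grow along the sequence, while the distribution of future customers stays fixed.

**Assumption 2** (Accuracy After a Large Initial Sample). *There are measurable functions $r_m$, with $r_m(x)\to0$ for each $x$, such that*

$$
\mathbb E\,|\hat\tau_S(x)-\tau(x)|\le r_m(x)\qquad\text{for all }x\text{ and all }S\supseteq\mathcal D_m .
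$$

Suppose, for example, that errors have mean zero, that adding customers does not raise the variance $\sigma_S^2(x)$, and that $\sigma_{\mathcal D_m}(x)\to0$. Then the Cauchy–Schwarz inequality gives Assumption 2 with $r_m=\sigma_{\mathcal D_m}$.

CAN's conditions supply these three properties when $|\mathcal D_m|\to\infty$ and $h_n$ has exact order $n^{-\alpha}$, because $\gamma_n$ then has order $n^{1-\alpha d}\to\infty$. This remains true if their symmetric error density is allowed to change with $S$. Assumption 2 also permits vanishing bias and a variance that depends on where the sampled customers lie.

**Proposition 2** (Near-Optimality After a Large Initial Sample). *Suppose that Assumption 2 holds and $f^*>0$, and let $0<\delta<1$. For all sufficiently large $m$ and all samples $S,T\supseteq\mathcal D_m$,*

$$
f(S)\ge(1-\delta)f^*\ge(1-\delta)f(T).
$$

*Taking $\delta=1/e$ gives (1) for $\mathcal D=\mathcal D_m$, simultaneously for all budgets $k$.*

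The proof is in Appendix C.

Different samples of the same size can now earn different profits. A large initial sample nevertheless brings all of them close to the profit $f^*$ of a firm that knows the true CATE.

## 5. A Two-Segment Example

Proposition 2 recovers the theorem (1), but not the auxiliary inequality (2). No argument can recover (2) at this level of generality. EPL measures the loss for one customer, whereas the value of an observation also depends on how many future customers it informs.

**Proposition 3** (Failure of the Gain Inequality). *For every integer $M\ge1$, there is a two-segment model with $f^*>0$ and a sequence of initial samples $\mathcal D_m$, each matching the population shares, such that Assumption 2 holds and, for $k=1$ and every $m$,*

$$
\frac{f(\mathcal D_m\cup S_1^g)-f(\mathcal D_m)}{f(\mathcal D_m\cup S_1^*)-f(\mathcal D_m)}\le\frac6M .
$$

*In particular, (2) fails when $M\ge10$.*

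The proof is in Appendix D.

The example estimates each segment's effect by a segment average, so its variance depends on the count within the segment. It therefore lies outside CAN's conditions and does not contradict their theorem. It shows that their identification of the largest EPL with the largest marginal gain does not extend to such estimators.

## 6. Conclusion

The near-optimality of EPL sampling can be proved without analyzing the greedy algorithm. Under the original conditions, all extensions of the initial sample of equal size earn equal profit. When composition matters, the guarantee follows from the accuracy that a large initial sample secures.

**Managerial Implications.** The bound (1) also holds for uniform sampling, so it gives no reason to prefer one design to the other. The case for EPL sampling rests on comparisons such as CAN's simulations and empirical applications, which our results leave untouched.

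**Limitations and Future Directions.** Like CAN's theorem, our statements concern the set function $f$ and the true EPL. We do not analyze the implementation that estimates EPL from realized outcomes, nor do we verify either assumption for Causal Forests. A guarantee that favors a particular rule would need a model in which composition matters and a finer criterion, such as the regret $f^*-f(S)$.

## References

Chen, Y.-W., Ascarza, E., and Netzer, O. (2025). Policy-Aware Experimentation: Strategic Sampling for Optimized Targeting Policies. Working paper, version of June 21, 2025.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Hu, Y., Zhu, H., Brunskill, E., and Wager, S. (2024). Minimax-Regret Sample Selection in Randomized Experiments. arXiv:2403.01386.

Krause, A. and Guestrin, C. (2009). Optimal Value of Information in Graphical Models. *Journal of Artificial Intelligence Research*, 35:557–591.

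Mussmann, S. (2026). The Approximation Ratio for the Risk of Myopic Bayesian Active Learning for Linear Regression. arXiv:2607.06642.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An Analysis of Approximations for Maximizing Submodular Set Functions—I. *Mathematical Programming*, 14(1):265–294.

Qian, M. and Murphy, S. A. (2011). Performance Guarantees for Individualized Treatment Rules. *The Annals of Statistics*, 39(2):1180–1210.

Shahverdikondori, M., Etesami, J., and Kiyavash, N. (2026). Active Context Selection Improves Simple Regret in Contextual Bandits. arXiv:2605.20040.

# Appendix

## A. Comparison of Proofs

| | CAN | Proposition 1 | Proposition 2 |
|---|---|---|---|
| Lipschitz and locality conditions | Used | Not used | Not used |
| Standardized error distribution | Common to all samples, symmetric, log-concave | Common to all samples | Unrestricted |
| Precision | Increasing and concave in sample size | Increasing in sample size | Assumption 2 |
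| Initial sample | Large | Any size | Large |
| Sign condition | $f(\mathcal D)\ge0$ (implicit) | $f(\mathcal D\cup S_k^*)\ge0$ | $f^*>0$ |
| Main outside result | Nemhauser et al. (1978) | None | Dominated convergence |
| Constant in (1) | $1-1/e$ | $1$ | Any constant in $(0,1)$ |

"Increasing" is meant in the weak sense.

## B. Proof of Proposition 1

*Proof.* Let $S\supseteq\mathcal D$ have size $n$. The policy $\hat\pi_S$ treats $x$ exactly when the standardized error exceeds $-\Delta(x)/\sigma_S(x)$. Conditioning on $X$ and using Assumption 1 gives

$$
f(S)=\mathbb E[Y(0)]+\mathbb E\left[\Delta(X)\left\{1-F_X\!\left(-\frac{\Delta(X)\sqrt{\gamma_n(X)}}{\sigma(X)}\right)\right\}\right].
$$

The right side depends on $S$ only through $n$. It is non-decreasing in $n$, because the term in braces is non-decreasing where $\Delta(X)>0$ and non-increasing where $\Delta(X)<0$. Since $|\mathcal D|\le|\mathcal D\cup S_k^*|\le|\mathcal D|+k=|\mathcal D\cup A|$, we obtain

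$$
f(\mathcal D)\le f(\mathcal D\cup S_k^*)\le f(\mathcal D\cup A).
$$

The second inequality is an equality because $S_k^*$ is optimal.

Taking $A=S_k^g$, each of (1) and (2) has the form $t\ge(1-1/e)t$, which holds exactly when $t\ge0$. In (1), $t=f(\mathcal D\cup S_k^*)$. In (2), $t=f(\mathcal D\cup S_k^*)-f(\mathcal D)$, which is nonnegative. ∎

## C. Proof of Proposition 2

*Proof.* Since $\Delta\cdot(\pi^*-\hat\pi_S)=|\Delta|\,\mathbf 1\{\hat\pi_S\ne\pi^*\}$, every sample satisfies

$$
f^*-f(S)=\mathbb E[\ell_S(X)]\ge0. \tag{3}
$$

If $\hat\pi_S(x)\ne\pi^*(x)$, then $c(x)$ lies between $\tau(x)$ and $\hat\tau_S(x)$, so $|\Delta(x)|\le|\hat\tau_S(x)-\tau(x)|$. Thus $\ell_S(x)\le r_m(x)$ for all $S\supseteq\mathcal D_m$. Also $\ell_S(x)\le|\Delta(x)|$, and hence

$$
f^*-f(S)\le\mathbb E\big[\min\{|\Delta(X)|,\,r_m(X)\}\big].
$$

The right side does not depend on $S$ and tends to zero by dominated convergence. Once it is at most $\delta f^*$, we have $f(S)\ge(1-\delta)f^*$. Finally, $f^*\ge f(T)$ by (3). ∎

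## D. Proof of Proposition 3

*Proof.* Let $c=0$, and take two segments with the following parameters.

| Segment $x$ | Population share | Effect $\tau(x)$ | Noise parameter $\nu(x)$ |
|---|---|---|---|
| $a$ | $1/(M+1)$ | $2$ | $4/M$ |
| $b$ | $M/(M+1)$ | $1$ | $1$ |

Let $Y_i(w)=(w-\tfrac12)\tau(X_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\nu(X_i)/4)$. Then $f^*=\mathbb E[\tau(X)]/2>0$. Assign treatments $W_i$ by independent fair coins. Given the segments, the scores $2(2W_i-1)Y_i(W_i)$ are independent with distributions $\mathcal N(\tau(X_i),\nu(X_i))$.

Let $\hat\tau_S(x)$ be the average score of the $n_x$ sampled customers in segment $x$. With $\Phi$ the standard normal distribution function,

$$
\ell_S(a)=2\,\Phi\big(-\sqrt{Mn_a}\big),\qquad \ell_S(b)=\Phi\big(-\sqrt{n_b}\big).
$$

Let $\mathcal D_m$ have $(n_a,n_b)=(m,Mm)$, with unsampled customers remaining in both segments. Assumption 2 holds with $r_m(x)=\sqrt{\nu(x)/m}$.

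Put $q=\Phi(-\sqrt{Mm})$. The EPLs at $\mathcal D_m$ are $2q$ and $q$, so EPL sampling chooses segment $a$. By (3), this gains at most $2q/(M+1)$.

To bound the gain from segment $b$, note that

$$
e^{t^2/2}\,\Phi(-t)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-tu-u^2/2}\,du
$$

decreases in $t$. Therefore $\Phi(-\sqrt{Mm+1})\le e^{-1/2}q\le 2q/3$. By (3), choosing segment $b$ gains at least $Mq/(3(M+1))$. The ratio of the EPL gain to the optimal gain is thus at most $6/M$, which is less than $1-1/e$ for $M\ge10$. ∎
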